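\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}

\newcommand{\Pe}{P_{\mathrm{e}}}

\begin{document}

\title{A Short Proof of the Optimal Cache Allocation under an Average Capacity Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Avrachenkov, Bai and Goseling studied caches that are located according to a Poisson process and store single-chunk files independently at random, subject to an average capacity constraint. Their main theorem gives the storage probabilities that minimize the cache miss probability in closed form, in terms of two thresholds. In this paper we give a short geometric proof. We represent each file by a unit interval, in such a way that the hit probability is the integral of one increasing function over the stored parts of the intervals. The optimal allocation stores everything above a common level, and the thresholds are the first and the last interval that contain this level. The proof uses no Lagrangian, duality or differentiation. It also shows that the original statement needs one exception. For positive popularities $p_1\ge\dots\ge p_L$, capacity $0<C<L$ and on average $x>0$ caches within range, the formula is valid unless $C$ is an integer and $p_C>e^xp_{C+1}$. In that case the formula is infeasible and it is optimal to store the $C$ most popular files.
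\end{abstract}

\section{Introduction}
\label{sec:introduction}

We consider a wireless network in which a client can obtain a file from any cache within a fixed distance. If several caches are within reach, it can pay to give them different content. A simple way of doing so is to let each cache store file $i$ with some probability $q_i$. The question is then how to choose these probabilities when the average amount of memory per cache is given.

For caches that form a homogeneous Poisson process and files that consist of a single chunk, this question is the subject of the main result of Avrachenkov, Bai and Goseling~\cite[Theorem~3]{ABG}. The files are ranked by popularity. Those ranked before a threshold $k_1$ are stored in every cache, those ranked after a threshold $k_2$ are never stored, and in between the storage probability is an explicit logarithmic function of the popularity. The derivation in~\cite{ABG} starts from the Karush-Kuhn-Tucker (KKT) conditions, which involve $2L+1$ multipliers for $L$ files. All but one of these are eliminated in a lemma, after which the last one is located.

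Our aim is to replace this derivation by a change of variable. On a logarithmic popularity scale every file becomes an interval of length one, and memory becomes length. The benefit of storing a point of an interval increases with its height and does not depend on the file to which it belongs. Hence, the best allocation takes the highest points. Moreover, the auxiliary function through which the thresholds are defined in~\cite{ABG} is the total length above a given height. Optimality, uniqueness and both thresholds can therefore be read from the same family of intervals.

The intervals also expose a case that was overlooked in~\cite{ABG}: the memory may run out exactly in a gap between two of them. We show that the formula of~\cite{ABG} is false in this case, and we prove it, as stated there, in all other cases. As a by-product we find that the exception disappears if the inequalities that define the thresholds are made strict.

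The paper is organized as follows. Section~\ref{sec:related} reviews earlier proofs and the origin of the ideas that we use. Section~\ref{sec:model} introduces the optimization problem and Section~\ref{sec:average} contains the complete proof. In Section~\ref{sec:numerical} we work out an example, and in Section~\ref{sec:disc} we compare the argument with the alternatives.

\section{Related work}
\label{sec:related}

B{\l}aszczyszyn and Giovanidis~\cite{BG} treat probabilistic placement for a general distribution of the number of caches within range. They sketch a proof by Lagrangian duality and compute the multiplier by bisection. Serbetci and Goseling~\cite{SG} use the KKT conditions for a related problem with several types of caches. These results describe the optimum through an implicit multiplier, without the explicit thresholds of~\cite{ABG}.

Outside caching, problems of this kind are known as water-filling problems. The same exponential objective with upper bounds appears in the recent work~\cite[Proposition~9]{BGBK}, where it is handled by the KKT conditions and where it is observed that the multiplier need not be unique. Wang and Lu~\cite{WL} solve the quadratic analogue, again by the KKT conditions. Their solution has two thresholds, which are found by searching over pairs, and they single out the counterpart of our exceptional case. The relation between quadratic and other separable objectives is studied in~\cite{SGH}. A geometric approach to water-filling algorithms is developed in~\cite{HZZN}. The KKT conditions can also be avoided by Everett's sufficiency argument~\cite{Everett}, to which we return in Section~\ref{sec:disc}.

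The two ideas on which we build are classical. Cutting the logarithm of a probability distribution at a horizontal level is Koopman's construction in the theory of search~\cite{Koopman}; see~\cite{CC} for the discrete problem. Taking the most valuable points first is the principle behind the fractional knapsack problem~\cite{Dantzig}, also known as the bathtub principle~\cite[Theorem~1.14]{LL}. It was applied to search, in the form of the Neyman-Pearson lemma, by Kadane~\cite{Kadane}. The argument closest to our Lemma~\ref{lem:cut} is the sufficiency proof in~\cite[Lemma~1]{Xing}, which compares integrals of marginal gains at an allocation that satisfies first-order conditions. What we add is the use of unit intervals to obtain the whole theorem of~\cite{ABG}, including its thresholds and its exact range of validity. None of the results mentioned in this section is assumed in our proofs.

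\section{Model and Notation}
\label{sec:model}

We use the model of~\cite{ABG}. The caches form a Poisson process of density $\lambda$ in the plane and a client reaches those within distance $r$. Let $x=\lambda\pi r^2>0$. The client requests file $i$ with probability $p_i$, where $p_1\ge\dots\ge p_L>0$. Each cache stores file $i$ with probability $q_i$, independently of the other caches. The number of reachable copies of file $i$ is then Poisson with mean $q_ix$, so a request for it is missed with probability $e^{-q_ix}$. The average number of files per cache is a given number $C$ with $0<C<L$, not necessarily an integer.

\begin{problem}\label{pb:avg}
\begin{align*}
\min\quad & \Pe(q)=\sum_{i=1}^L p_ie^{-q_ix}\\
\text{\rm subject to}\quad & \sum_{i=1}^L q_i=C,\qquad 0\le q_i\le 1,\quad i=1,\dots,L.
\end{align*}
\end{problem}

Positivity of the $p_i$ is not a restriction. Moving memory from a file that is never requested to a requested file with $q_i<1$ lowers $\Pe$. Thus, either all requested files fit in the cache, or the other files receive no memory and can be deleted.

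The solution is expressed through the following functions from~\cite{ABG}, which we need only for $\nu>0$:
\begin{equation}\label{eq:g}
g_i(\nu)=\min\Big\{1,\max\Big\{0,\frac1x\log\frac{p_ix}{\nu}\Big\}\Big\},
\qquad g(\nu)=\sum_{i=1}^L g_i(\nu).
\end{equation}

\section{Allocation under an Average Capacity Constraint}
\label{sec:average}

In Subsection~\ref{ssec:structure} we represent the files by intervals and identify the optimal allocation. In Subsection~\ref{ssec:solution} we read off its closed form.

\subsection{Structure of the optimal solution}
\label{ssec:structure}

Let $a_i=\frac1x\log(p_ix)$, so that $a_1\ge\dots\ge a_L$. We represent file $i$ by the interval $I_i=[a_i-1,a_i]$, drawn vertically as in Figure~\ref{fig:intervals}. A feasible allocation $q$ selects the top part $[a_i-q_i,a_i]$ of each $I_i$, with total length $C$. Since $e^{xa_i}=p_ix$, its hit probability is
\begin{equation}\label{eq:hit}
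1-\Pe(q)=\sum_{i=1}^L p_i\big(1-e^{-q_ix}\big)=\sum_{i=1}^L\int_{a_i-q_i}^{a_i}e^{xs}\,ds .
\end{equation}
Also, $g_i(e^{xt})=\min\{1,\max\{0,a_i-t\}\}$ is the length of the part of $I_i$ above height $t$. Therefore,
\[
G(t):=g(e^{xt})=\text{total length of the intervals above }t .
\]
We call $t$ a \emph{cut} if $G(t)=C$. The function $G$ is continuous and non-increasing, with $G(a_L-1)=L$ and $G(a_1)=0$, so a cut exists.

\begin{lemma}\label{lem:cut}
Let $t$ be a cut. The allocation $\bar q_i=g_i(e^{xt})$, which selects everything above $t$, is the unique optimal solution of Problem~\ref{pb:avg}.
\end{lemma}

\begin{proof}
It is feasible because $G(t)=C$. Any other feasible allocation gives up pieces of some total length $\delta>0$ above $t$, and takes instead pieces of total length $\delta$ below $t$. In~\eqref{eq:hit} it loses more than $\delta e^{xt}$ and gains less than $\delta e^{xt}$.
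\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.4cm,y=1.4cm,font=\small]
\draw[->] (0.2,-1.1) -- (0.2,2.2) node[left] {$s$};
\fill[black!8] (0.2,0.75) rectangle (4.7,1);
\node[right] at (4.7,0.875) {cuts for $C=1$};
\fill[black!45] (0.9,1) rectangle (1.1,2);
\fill[black!45] (1.9,0.125) rectangle (2.1,0.75);
\fill[black!45] (2.9,0.125) rectangle (3.1,0.5);
\draw (0.9,1) rectangle (1.1,2);
\draw (1.9,-0.25) rectangle (2.1,0.75);
\draw (2.9,-0.5) rectangle (3.1,0.5);
\draw (3.9,-1) rectangle (4.1,0);
\node[right] at (1.1,2) {$a_1$};
\node[right] at (1.1,1.1) {$a_1-1$};
\draw[dashed] (0.2,0.125) -- (4.7,0.125) node[right] {cut for $C=2$};
\foreach \k in {1,2,3,4} \node at (\k,-1.25) {$I_{\k}$};
\end{tikzpicture}
\caption{The example of Section~\ref{sec:numerical}. The dark parts are the optimal allocation for $C=2$, with $k_1=2$ and $k_2=3$. For $C=1$ the memory runs out in a gap.}
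\label{fig:intervals}
\end{figure}

\subsection{Optimal solution}
\label{ssec:solution}

Following~\cite{ABG}, define
\begin{align}
k_1&=\min\big\{1\le\ell\le L \;\big|\; g(p_\ell xe^{-x})\ge C\big\},\label{eq:k1}\\
k_2&=\max\big\{1\le\ell\le L \;\big|\; g(p_\ell x)\le C\big\}.\label{eq:k2}
\end{align}
The quantities that are compared with $C$ are $G(a_\ell-1)$ and $G(a_\ell)$, the values of $G$ at the two ends of $I_\ell$. In particular, the first set contains $L$ and the second contains $1$. The exceptional case is that
\begin{equation}\label{eq:gap}
C\text{ is an integer and }p_C>e^xp_{C+1}.
\end{equation}
This inequality is equivalent to $a_C-1>a_{C+1}$, that is, to a gap between $I_C$ and $I_{C+1}$. Part~(a) below is the formula of~\cite[Theorem~3]{ABG}.

\begin{theorem}\label{th:main}
Let $x>0$, $p_1\ge\dots\ge p_L>0$ and $0<C<L$.

\smallskip\noindent
{\rm(a)} If~\eqref{eq:gap} does not hold, then $k_1\le k_2$ and the unique optimal solution of Problem~\ref{pb:avg} is
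\begin{equation}\label{eq:q}
\bar q_i=
\begin{cases}
1, & \text{if } i<k_1,\\[2pt]
\dfrac1x\log\dfrac{p_ix}{\bar\nu}, & \text{if } k_1\le i\le k_2,\\[6pt]
0, & \text{if } i>k_2,
\end{cases}
\end{equation}
where
\begin{equation}\label{eq:nu}
\bar\nu=\exp\Bigg\{\frac{1}{k_2-k_1+1}\sum_{j=k_1}^{k_2}\log(p_jx)-\frac{x(C-k_1+1)}{k_2-k_1+1}\Bigg\}.
\end{equation}

\noindent
{\rm(b)} If~\eqref{eq:gap} holds, then the unique optimal solution is $\bar q_i=1$ for $i\le C$ and $\bar q_i=0$ for $i>C$, and the vector given by \eqref{eq:q} and~\eqref{eq:nu} is infeasible.
\end{theorem}

\begin{proof}
(a) Every cut lies in some interval, since otherwise exactly $C$ whole intervals would be strictly above it and the others strictly below it, which gives~\eqref{eq:gap}. Consequently there is only one cut. Indeed, the intervals have total length zero between any two cuts, so the midpoint of two distinct cuts would be a cut that lies in no interval.

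Let $t$ be the cut. Then $G>C$ below $t$ and $G<C$ above $t$. As the $a_i$ are non-increasing, \eqref{eq:k1} and~\eqref{eq:k2} say that
\[
i\ge k_1\iff a_i-1\le t,\qquad\qquad i\le k_2\iff t\le a_i .
\]
Thus the intervals that contain $t$ are precisely $I_{k_1},\dots,I_{k_2}$, and $k_1\le k_2$. The earlier intervals lie above $t$ and the later ones below it. Lemma~\ref{lem:cut} now gives~\eqref{eq:q} with $\bar\nu=e^{xt}$, the middle entries being $a_i-t$. Adding the entries, we get
\[
C=k_1-1+\sum_{j=k_1}^{k_2}(a_j-t),
\]
and solving for $t$ gives~\eqref{eq:nu}.

(b) Both $a_C-1$ and $a_{C+1}$ are cuts, so Lemma~\ref{lem:cut} gives the stated solution. For the same reason $k_1\le C$ and $k_2\ge C+1$. The entries $C$ and $C+1$ of~\eqref{eq:q} then differ by $a_C-a_{C+1}>1$, so they cannot both lie in $[0,1]$.
\end{proof}

This completes the proof of the main result. A small change in the thresholds merges its two cases.

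\begin{corollary}\label{cor:strict}
Let $x>0$, $p_1\ge\dots\ge p_L>0$ and $0<C<L$. Replace $\ge C$ by $>C$ in~\eqref{eq:k1} and $\le C$ by $<C$ in~\eqref{eq:k2}. Then \eqref{eq:q} and~\eqref{eq:nu} give the optimal solution whether or not~\eqref{eq:gap} holds. The range $k_1\le i\le k_2$ may now be empty, in which case $\bar\nu$ is not needed.
\end{corollary}

\begin{proof}
Let $t$ be any cut and let $\bar q$ be as in Lemma~\ref{lem:cut}. The function $G$ is non-increasing, and it is strictly decreasing on each $I_i$. Hence $G(a_i-1)>C$ if and only if $a_i-1<t$, and $G(a_i)<C$ if and only if $t<a_i$. It follows that $\bar q_i=1$ exactly for $i<k_1$ and that $\bar q_i=0$ exactly for $i>k_2$. The remaining entries equal $a_i-t$. If there are any, adding all entries gives~\eqref{eq:nu} for $\bar\nu=e^{xt}$, as before.
\end{proof}

\section{Numerical Illustration}
\label{sec:numerical}

Take $L=4$, $x=\log 16$ and $p=(256,8,4,1)/269$. Up to a common shift, which does not affect the allocation, $a=(2,\frac34,\frac12,0)$. These are the intervals of Figure~\ref{fig:intervals}. The values of $G$ at their lower ends are $1,3,\frac72,4$, and the values at their upper ends are $0,1,\frac54,\frac94$.

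For $C=2$ we find $k_1=2$, $k_2=3$ and $\bar q=(1,\frac58,\frac38,0)$. For $C=1$ condition~\eqref{eq:gap} holds. Definitions \eqref{eq:k1} and~\eqref{eq:k2} give $k_1=1$ and $k_2=2$, and~\eqref{eq:q} returns the infeasible vector $(\frac98,-\frac18,0,0)$. The strict thresholds of Corollary~\ref{cor:strict} are $k_1=2$ and $k_2=1$, and they give the optimum $(1,0,0,0)$.

The exception also occurs for Zipf popularities. If $p_i$ is proportional to $i^{-\alpha}$ with $\alpha>0$ and $C$ is an integer, then~\eqref{eq:gap} reads $x<\alpha\log(1+1/C)$. It therefore holds whenever the connection radius is small enough.

\section{Discussion}
\label{sec:disc}

We have obtained the optimal allocation from the elementary integral~\eqref{eq:hit}, the intermediate value theorem and the monotonicity of the exponential function. In comparison with~\cite{ABG}, the KKT theorem, the system of optimality conditions and the elimination of multipliers are replaced by the three sentences that prove Lemma~\ref{lem:cut}.

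The shortest alternative that we know of applies Everett's argument~\cite{Everett} to the relaxation used in~\cite{BG}. One chooses $\nu$ with $g(\nu)=C$ and shows that $g_i(\nu)$ is the unique minimizer of $p_ie^{-qx}+\nu q$ on $[0,1]$, by examining the derivative in each of the three regimes of $g_i$. One then adds the resulting inequalities. To reach the thresholds it remains to determine where $g$ can be constant. That route is elementary as well, and our gain over it is smaller than over the proof in~\cite{ABG}. We keep its first step, but we need neither the auxiliary minimizations nor their three cases, because all files share one integrand and the bounds on $q_i$ are built into the intervals. In addition, the places where $g$ is constant are visible at once, since they are the gaps between the intervals. This last point is the source of the exception: in~\cite{ABG} the function $g$ is taken to be strictly decreasing on $(p_Lxe^{-x},p_1x)$, which is true only when there are no gaps.

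The representation by unit intervals relies on the exponential form of the miss probability. It does not directly cover the general coverage distributions of~\cite{BG}, or files that consist of several chunks, which are also outside the scope of~\cite[Theorem~3]{ABG}.

\end{document}
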